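# A monotone regularization parameter for regularized total least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quadratically constrained least squares, the Lagrange multiplier decreases when the bound $\delta$ on $\|Lx\|$ grows, so either number can serve as regularization parameter. This paper studies the same question for Regularized Total Least Squares in $n$ unknowns, where two multipliers, $\lambda$ and $\lambda_L=\lambda(1+\|x\|^2)$, are in use. Unless $L^TL$ is a multiple of the identity, both can increase with $\delta$, and one positive value of $\lambda_L$ can belong to $2n-1$ different radii, but not more. In contrast, $\kappa=\lambda(1+\|x\|^2)^2$ never increases, whatever the data. For every such $L$, it is the only $C^1$ function of the multiplier and of $\|x\|$ with this property, up to a monotone change of scale. For almost all data, each $\kappa>0$ determines exactly one radius, through a convex problem.

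*AMS subject classification:* 65F20, 65F22, 90C32.

*Key words:* Total Least Squares, regularization parameter, Lagrange multiplier, eigenvalue problem.

## 1 Introduction

Regularized Total Least Squares (RTLS) stabilizes an ill-conditioned system $Ax\approx b$, with errors in both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, by solving

$$\min_x\ f(x):=\frac{\|Ax-b\|^2}{1+\|x\|^2}\quad\text{subject to}\quad\|Lx\|\le\delta. \tag{1.1}$$

Throughout, $m\ge n$, $L\neq0$, $\delta>0$, and norms are Euclidean.

The radius $\delta$ is seldom known, and it is often traded for a multiplier. Sima, Van Huffel and Golub [13] discuss two of them. The first is the multiplier $\lambda$ of (1.1). Their algorithm computes it as the rightmost eigenvalue of a quadratic eigenvalue problem (QEP), and they relate it to the penalized problem

$$\min_x\ f(x)+\lambda\|Lx\|^2. \tag{1.2}$$

The second is $\lambda_L$ in the equation of Golub, Hansen and O'Leary [7],

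$$(A^TA+\lambda_II+\lambda_LL^TL)x=A^Tb,\qquad \lambda_I=-f(x),\quad \lambda_L=\lambda(1+\|x\|^2). \tag{1.3}$$

The methods of [7] and [10] take $\lambda_L$ as the free parameter.

For least squares, such an exchange is justified because the multiplier decreases with $\delta$ [5]. For RTLS, the corresponding question seems not to have been raised: *does a larger radius mean a smaller multiplier, and if not, which parameter does decrease?* The monotonicity results in [12] and [8] concern the constraint residual at a fixed radius, and [9] selects $\delta$ itself from an L-curve. Hidden convexity at a fixed radius is established in [3]. Problem (1.2) is known to have nonglobal local minimizers in general [2], [15], which already casts doubt on $\lambda$.

It is shown here that neither $\lambda$ nor $\lambda_L$ is monotone in general, but that

$$\kappa=\lambda_L(1+\|x\|^2)=\lambda(1+\|x\|^2)^2 \tag{1.4}$$

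always is. If $L^TL$ is not a multiple of the identity, then $\kappa$ is essentially the only such combination of the multiplier and $\|x\|$.

Section 2 collects the optimality conditions. Section 3 proves the monotonicity and uniqueness of $\kappa$, and gives a Tikhonov-type formulation that is equivalent to RTLS. Section 4 measures the failure of $\lambda_L$: it gives the sharp bound $2n-1$, and shows that for suitable $n$ and $L$ the values of $\lambda_L$ at finitely many radii can be prescribed freely. Section 5 contains an exact example and a result for noisy rank-deficient systems.

## 2 Problem formulations

The notation

$$C=A^TA,\quad B=L^TL,\quad g=A^Tb,\quad c=b^Tb,\quad \nu(x)=1+\|x\|^2,\quad M=\begin{pmatrix}C&-g\\-g^T&c\end{pmatrix}$$

will be used, together with the abbreviations $t=\lambda_L$ and $\theta=-\lambda_I$. The matrix $B$ is called *scalar* if it is a multiple of the identity.

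### 2.1 Global optimality conditions

The S-lemma [11] states the following. If $q_1,q_2$ are quadratic functions, $q_2$ is negative somewhere, and $q_1\ge0$ wherever $q_2\le0$, then $q_1+tq_2\ge0$ everywhere for some $t\geq0$. The next lemma is a standard consequence (compare [3]).

**Lemma 2.1.** *Let $\|Lx\|\le\delta$ and $\theta=f(x)$. Then $x$ solves (1.1) if and only if there is $t\ge0$ with*

$$H:=C+tB-\theta I\succeq0,\qquad Hx=g,\qquad t(\|Lx\|^2-\delta^2)=0. \tag{2.1}$$

*In that case*

$$\|Az-b\|^2-\theta\nu(z)+t(\|Lz\|^2-\delta^2)=(z-x)^TH(z-x)\quad\text{for all }z. \tag{2.2}$$

*The number $t$ is unique and is the same for all solutions at radius $\delta$. If $H\succ0$, the solution is unique.*

*Proof.* If $x$ is a solution, the S-lemma gives $t\geq0$ for which the left side of (2.2) is nonnegative. At $z=x$ it equals $t(\|Lx\|^2-\delta^2)\le0$, so it vanishes and is minimal there. This gives (2.1).

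Conversely, under (2.1) both sides of (2.2) have the same Hessian, and both vanish at $x$ together with their gradients. Hence (2.2) holds, and $f(z)\ge\theta$ for feasible $z$.

If $z$ is another solution, both sides of (2.2) vanish at $z$. Then $z$ satisfies (2.1) with the same $t$, and $z=x$ if $H\succ0$. Finally, two multipliers satisfy $(t-\tilde t)Bx=0$, and $Bx=0$ forces both to be zero. □

Each solution $x$ thus has a well-defined value $\kappa(x)=t\nu(x)$.

### 2.2 Construction of data

**Remark 2.1.** Adding $\gamma I$ to $M$ adds $\gamma$ to $f$. It changes neither the solutions, nor $t$, nor $H$. For any symmetric $M$ of order $n+1$, the matrix $M-\lambda_{\min}(M)I$ is positive semidefinite of rank at most $n$. It therefore arises from some $(A,b)$ with any given number $m\geq n$ of rows. In the constructions below, $C=C^T$, $g$ and $c$ may thus be chosen freely, with $\|Az-b\|^2$ read as $z^TCz-2g^Tz+c$.

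## 3 A monotone parameter for RTLS

### 3.1 Monotonicity

Primed symbols refer to a second radius $\delta'$, and $\nu=\nu(x)$, $\nu'=\nu(x')$.

**Theorem 3.1.** *Let $x$ and $x'$ solve (1.1) for radii $\delta<\delta'$. Then $\kappa(x')\le\kappa(x)$. If $t'>0$, then $t>0$, $\theta>\theta'$ and*

$$(\delta'^2-\delta^2)\bigl(\kappa(x)-\kappa(x')\bigr)=(x-x')^T(\nu H+\nu'H')(x-x'). \tag{3.1}$$

*In that case the inequality is strict, unless $A^TA$ and $L^TL$ have a common eigenvector orthogonal to $A^Tb$.*

*Proof.* If $t'=0$, there is nothing to prove. Let $t'>0$. Identity (2.2) for $\delta'$, taken at $z=x$, gives

$$(\theta-\theta')\nu\ge t'(\delta'^2-\|Lx\|^2)>0.$$

Thus $\theta>\theta'$. Moreover $t>0$, since $t=0$ in (2.2) would give $f\ge\theta$ everywhere. Both constraints are therefore active.

Put $v=x-x'\ne0$. Evaluating each of the two identities (2.2) at the other solution yields

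$$(\theta'-\theta)\nu'+t(\delta'^2-\delta^2)=v^THv,\qquad (\theta-\theta')\nu-t'(\delta'^2-\delta^2)=v^TH'v.$$

Multiply the first equation by $\nu$, the second by $\nu'$, and add. The terms in $\theta-\theta'$ cancel, which proves (3.1) and the inequality.

If (3.1) vanishes, then $Hv=H'v=0$, so $(t-t')Bv=(\theta-\theta')v\ne0$. Hence $v$ is an eigenvector of $B$, and then of $C$. Also $g^Tv=x^THv=0$. □

**Corollary 3.2.** *Let $\delta<\delta'$ and $t'>0$.*

1. *If $\|x'\|\ge\|x\|$, then $\lambda_L'\le\lambda_L$ and $\lambda'\le\lambda$.*
2. *If $L$ has full column rank, then $\lambda_L'<\operatorname{cond}(L)^2\lambda_L$.*
3. *If $A^TA$ and $L^TL$ commute, then $\lambda_L'<\lambda_L$.*

*Proof.* Part 1 follows from $t'\nu'\le t\nu$. So does part 2, because

$$\nu\le1+\delta^2/\sigma_{\min}(L)^2,\qquad \nu'>1+\delta^2/\|L\|^2.$$

For part 3, use a common orthonormal eigenbasis and suppose $t'\ge t$. Then $H'_{ii}>H_{ii}\ge0$ and $H'_{ii}x'_i=H_{ii}x_i$. Hence $|x_i'|\le|x_i|$ for all $i$, which contradicts $\|Lx'\|>\|Lx\|$. □

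### 3.2 Uniqueness of the parameter

The next lemma shows that, to first order, Theorem 3.1 is the only restriction on the motion of the pair $(t,\nu)$.

**Lemma 3.3.** *Let $B$ be nonscalar. Let $t_0>0$, $\nu_0>1$, and let $\tau,\omega$ satisfy $\nu_0\tau+t_0\omega<0$. Then there are data and a radius $\delta_0$ near which the RTLS solution is unique and smooth, and at which*

$$(t,\nu)=(t_0,\nu_0),\qquad \frac{d(t,\nu)}{d(\delta^2)}=(\tau,\omega).$$

*Proof.* Choose $x$ with $\nu(x)=\nu_0$ that is not an eigenvector of $B$, and let $\delta_0=\|Lx\|>0$. Since $x$ and $Bx$ are linearly independent, there is $\xi$ with $2x^TB\xi=1$ and $2x^T\xi=\omega$. The vector $r=-\tau Bx-(t_0/\nu_0)x$ satisfies

$$\xi^Tr=-\frac{\nu_0\tau+t_0\omega}{2\nu_0}>0.$$

Therefore

$$H=\frac{rr^T}{\xi^Tr}+I-\frac{\xi\xi^T}{\xi^T\xi}$$

is positive definite, and $H\xi=r$. Set $C=H-t_0B$ and $g=Hx$, and choose $c$ so that $f(x)=0$. Then (2.1) holds at $\delta_0$ with $t=t_0$ and $\theta=0$.

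Consider the equations

$$(C+tB-\theta I)x=g,\qquad \|Lx\|^2=d,\qquad \|Ax-b\|^2=\theta\nu(x)$$

in the unknowns $(x,t,\theta)$. Their linearization at this point is equivalent to

$$H\dot x+\dot tBx-\dot\theta x=0,\qquad 2x^TB\dot x=\dot d,\qquad \nu_0\dot\theta=-t_0\dot d.$$

For $\dot d=0$ it gives $\dot\theta=0$ and $\dot t\,x^TBH^{-1}Bx=0$, so only the zero solution exists. For $\dot d=1$ it is solved by $(\dot x,\dot t,\dot\theta)=(\xi,\tau,-t_0/\nu_0)$.

The implicit function theorem now gives a smooth branch with the stated derivatives. Near $\delta_0$ it keeps $t>0$ and $H\succ0$, so it consists of the unique RTLS solutions. □

**Theorem 3.4.** *Fix $m\ge n$ and a matrix $L$ with $L^TL$ nonscalar. For a $C^1$ function $F$ on $(0,\infty)\times(1,\infty)$, the following are equivalent:*

1. *For all data and all solutions with $\delta<\delta'$ and $t'>0$, one has $F(t',\nu')\le F(t,\nu)$.*
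2. *$F(t,\nu)=\phi(t\nu)$ for a nondecreasing function $\phi$.*

*In particular, $\lambda(1+\|x\|^2)^a$ is nonincreasing in $\delta$ for all data if and only if $a=2$.*

*Proof.* Theorem 3.1 shows that 2 implies 1. If 1 holds, Lemma 3.3 gives $F_t\tau+F_\nu\omega\le0$ whenever $\nu\tau+t\omega<0$. Thus $\nabla F$ is a nonnegative multiple of $(\nu,t)=\nabla(t\nu)$ at every point. The level curves of $t\nu$ in the domain are connected, and 2 follows. □

Taking $\tau>0$ in Lemma 3.3 forces $\omega<0$. Both $\lambda_L$ and $\lambda$ then increase with $\delta$.

### 3.3 A Tikhonov-type formulation

The parameter $\kappa$ also has the role of a penalty weight. The penalty enters through a comparison of two vectors.

**Lemma 3.5.** *Let $\kappa>0$ and $Lx\ne0$. Then $x$ solves (1.1) for $\delta=\|Lx\|$, with $\kappa(x)=\kappa$, if and only if for all $z$*

$$(1+\|z\|^2)\|Ax-b\|^2+\kappa\|Lx\|^2\ \le\ (1+\|x\|^2)\|Az-b\|^2+\kappa\|Lz\|^2. \tag{3.2}$$

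*Proof.* After division by $\nu(x)$, inequality (3.2) says that the left side of (2.2) is nonnegative for $t=\kappa/\nu(x)$ and $\theta=f(x)$. That side vanishes at $z=x$, so this is equivalent to (2.1). □

Without the two factors in parentheses, (3.2) is the definition of the ordinary Tikhonov solution. With them, it is a skew-symmetric comparison of the type studied in utility theory [4], and it leads to a convex problem.

Let $\hat B=\operatorname{diag}(B,0)$ and $J=e_{n+1}e_{n+1}^T$, and let $\langle\cdot,\cdot\rangle$ be the trace inner product. Consider

$$\min_{Y\succeq0,\ \operatorname{tr}Y=1}\ \langle M,Y\rangle-\lambda_{\min}\bigl(M+\kappa\langle J,Y\rangle\hat B-\kappa\langle\hat B,Y\rangle J\bigr). \tag{3.3}$$

The following assumption will be used:

$$\text{every eigenvector }(z^T,\zeta)^T\text{ of }M\text{ has }\zeta\ne0\text{ and }Lz\ne0. \tag{3.4}$$

It holds for almost all data. Indeed, it suffices that $e_{n+1}$ and one nonzero row of $(L\ \ 0)$ be cyclic vectors for $M$. By Remark 2.1, the two Krylov determinants are nonzero polynomials in $(A,b)$. Under (3.4) the eigenvalues of $M$ are simple, so the TLS solution $x_{\rm TLS}$ exists and is unique.

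**Theorem 3.6.** *Assume (3.4). For each $\kappa>0$ there is exactly one radius $\delta(\kappa)$ such that $\kappa$ is a convex combination of the values $\kappa(x)$ of solutions at that radius. The function $\delta(\kappa)$ is continuous and nonincreasing, and maps $(0,\infty)$ onto $(0,\|Lx_{\rm TLS}\|)$.*

*Every minimizer $Y$ of the convex problem (3.3) satisfies $\delta(\kappa)^2=\langle\hat B,Y\rangle/\langle J,Y\rangle$. If the solution $x$ at this radius is unique, then $\kappa(x)=\kappa$ and $Y=yy^T/\nu(x)$ with $y=(x^T,1)^T$.*

*Proof.* The objective in (3.3) is the maximum, over $Z\succeq0$ with $\operatorname{tr}Z=1$, of

$$\langle M,Y-Z\rangle+\kappa\bigl(\langle\hat B,Y\rangle\langle J,Z\rangle-\langle J,Y\rangle\langle\hat B,Z\rangle\bigr).$$

This function is affine in each argument and skew-symmetric. Hence (3.3) is convex, and its value is zero by the minimax theorem.

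For a minimizer $Y$, put $t=\kappa\langle J,Y\rangle$, $s=\kappa\langle\hat B,Y\rangle$ and $\theta=\langle M,Y\rangle$. Then $K=M+t\hat B-sJ-\theta I$ satisfies $K\succeq0$ and $\langle K,Y\rangle=0$, so $KY=0$. If $t=0$, then $JY=0$, and if $s=0$, then $\hat BY=0$. In either case a nonzero column of $Y$ is an eigenvector of $M$ violating (3.4). Thus $t,s>0$.

Set $\delta^2=s/t$ and $N=\hat B-\delta^2J$. Since $Y\succeq0$ and $\langle N,Y\rangle=0$, the rank-one decomposition of Sturm and Zhang [14] gives

$$Y=\sum_iy_iy_i^T,\qquad y_i=(z_i^T,\zeta_i)^T\ne0,\qquad y_i^TNy_i=0.$$

Each $y_i$ lies in the kernel of $K=M+tN-\theta I$. If $\zeta_i=0$, then $Lz_i=0$ and $My_i=\theta y_i$, which is excluded. So $x_i=z_i/\zeta_i$ satisfies $\|Lx_i\|=\delta$, $f(x_i)=\theta$ and (2.1).

The relations $\sum\zeta_i^2\nu(x_i)=1$ and $\sum\zeta_i^2=t/\kappa$ give

$$\kappa=\frac{\sum_i\zeta_i^2\,\kappa(x_i)}{\sum_i\zeta_i^2}.$$

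This proves the existence of $\delta(\kappa)$ and the assertions about $Y$. Assumption (3.4) excludes the equality case of Theorem 3.1, so $\delta(\kappa)$ is unique and nonincreasing. Since $t>0$, one has $\delta(\kappa)<\|Lx_{\rm TLS}\|$.

Conversely, let $0<\delta<\|Lx_{\rm TLS}\|$ and $N=\hat B-\delta^2J$. Minimize $y^TMy$ over unit vectors with $y^TNy\le0$, and call the minimum $\theta$. The S-lemma gives $t\ge0$ with $M+tN-\theta I\succeq0$, and a minimizer lies in the kernel of this matrix. As above, its last component is nonzero, so (1.1) has a solution $x$. Its multiplier is positive, because $x\ne x_{\rm TLS}$. Hence $\delta=\delta(\kappa(x))$.

Finally, a monotone map from an interval onto an interval is continuous. □

## 4 RTLS solutions with prescribed $\lambda_L$

### 4.1 Eigenvalue problem derivation

Fix $t>0$ and let $\varphi=\lambda_{\min}(C+tB)$. For $\theta<\varphi$, define $x(\theta)=(C+tB-\theta I)^{-1}g$ and

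$$h(\theta)=\|Ax(\theta)-b\|^2-\theta\nu(x(\theta))=c-\theta-g^Tx(\theta)-t\|Lx(\theta)\|^2. \tag{4.1}$$

By Lemma 2.1, the solutions with $\lambda_L=t$ and $H\succ0$ are exactly the vectors $x(\theta)$ with $h(\theta)=0$ and $Lx(\theta)\ne0$. Their radii are $\|Lx(\theta)\|$.

All of them can be found from one eigenvalue problem, in the manner of [6] and [1]. A Schur complement shows that

$$T=\begin{pmatrix}c&-g^T&0\\-g&C+tB&-tB\\-g&0&C+tB\end{pmatrix} \tag{4.2}$$

satisfies $\det(T-\theta I)=\det(C+tB-\theta I)^2h(\theta)$. For an eigenvalue $\theta<\varphi$, the eigenvector with first component $1$ has $x(\theta)$ as its last block.

### 4.2 Number of solutions

**Lemma 4.1.** *If $B$ is nonscalar, there are mutually orthogonal vectors $p_1,\dots,p_n$ with $Lp_i\ne0$ whose partial sums $s_i=p_1+\dots+p_i$ all satisfy $\|Ls_i\|=1$.*

*Proof.* Let $V_i=\operatorname{span}(p_1,\dots,p_i)$. The vectors are chosen successively, keeping $Bs_i\notin V_i$ for $i<n$. Start with any $p_1$ that has $\|Lp_1\|=1$ and is not an eigenvector of $B$.

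Given $p_1,\dots,p_i$, let $q\ne0$ be the orthogonal projection of $Bs_i$ on $V_i^\perp$. If $u\in V_i^\perp$ and $u^Tq\ne0$, then $Lu\ne0$, because $u^Tq=(Lu)^TLs_i$. The choice

$$p_{i+1}=-2\,\frac{u^Tq}{\|Lu\|^2}\,u$$

gives $\|Ls_{i+1}\|=1$. If $i+1=n$, take $u=q$.

Otherwise take $u=u_0+\varepsilon q$, where $0\neq u_0\in V_i^\perp$ is orthogonal to $q$. Let $q_\varepsilon$ be the projection of $Bs_{i+1}$ on $V_i^\perp$. If $Lu_0\ne0$, then $q_\varepsilon\to q$ as $\varepsilon\to0$. If $Lu_0=0$, then $q_\varepsilon$ does not depend on $\varepsilon$, and $q^Tq_\varepsilon=-\|q\|^2$.

In both cases the limit of $q_\varepsilon$ is not orthogonal to $q$, whereas $u_0$ is. For small $\varepsilon\neq0$, the vector $q_\varepsilon$ is therefore not a multiple of $u$. This means that $Bs_{i+1}\notin V_{i+1}$. □

**Theorem 4.2.** *For any data and any $t>0$, at most $2n-1$ radii have a solution with $\lambda_L=t$. For every $L$ with $L^TL$ nonscalar, every $m\ge n$ and every $t>0$, this bound is attained on a nonempty open set of data.*

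*Proof. Upper bound.* By Theorem 3.1, different radii with the same $t>0$ have different values $\theta\le\varphi$. If $g=0$, only $\theta=\varphi$ can occur.

Otherwise write $g=g_1+\dots+g_k$, where the $g_i\ne0$ are eigenvectors of $C+tB$ for eigenvalues $a_1<\dots<a_k$. With $w=a_1-\theta$ and $\alpha_i=a_i-a_1\geq0$, formula (4.1) gives

$$h=\frac{P(w)}{\prod_i(w+\alpha_i)^2}=w+(c-a_1)-\frac{\|g\|^2}{w}+O(w^{-2})\qquad(w\to\infty). \tag{4.3}$$

Here $P$ is a monic polynomial of degree $2k+1$, and

$$P(0)=-t\|Lg_1\|^2\prod_{i>1}\alpha_i^2\le0.$$

Suppose that $P$ has $2k$ positive zeros. The remaining zero is then real, and it is nonnegative because $P(0)\le0$. Denote all the zeros by $w_j$ and put $u=-1/w$. Then

$$\frac hw=\frac{\prod_j(1+w_ju)}{\prod_i(1-\alpha_iu)^2}$$

is a power series in $u$ with nonnegative coefficients. By (4.3), however, its coefficient of $u^2$ is $-\|g\|^2<0$.

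This contradiction shows that at most $2k-1$ radii have $\theta<\varphi$. A further radius with $\theta=\varphi$ requires $g$ to be orthogonal to the eigenspace of $\varphi$. Then $k\le n-1$, and the total is at most $2n-2$.

*Sharpness.* Take the vectors of Lemma 4.1 and put $s_0=0$. Since $Lp_i\ne0$, there is $\gamma<1$ with $\|L(s_{i-1}+p_i/2)\|^2<\gamma$ for all $i$. For small $\varepsilon>0$, define the data by

$$C+tB=\sum_i\varepsilon^i\frac{p_ip_i^T}{\|p_i\|^2},\qquad g=\sum_i\varepsilon^ip_i,\qquad c=t\gamma.$$

For $w>0$ one has

$$x(-w)=\sum_i\frac{\varepsilon^i}{w+\varepsilon^i}\,p_i .$$

As $\varepsilon\to0$, this tends to $s_{i-1}+p_i/2$ for $w=\varepsilon^i$, and to $s_i$ for $w=\varepsilon^{i+1/2}$. Moreover, uniformly for $0<w\le\varepsilon$,

$$h(-w)=t\bigl(\gamma-\|Lx(-w)\|^2\bigr)+O(\varepsilon).$$

Thus $h$ alternates in sign at the $2n$ points $w=\varepsilon,\varepsilon^{3/2},\dots,\varepsilon^{n+1/2}$. It has $2n-1$ zeros between them, and $Lx\ne0$ at each zero. These zeros give different optimal values, hence different radii.

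Remark 2.1 turns the construction into data $(A,b)$. All the inequalities used are strict, so they persist under small perturbations of $(A,b)$. □

### 4.3 Arbitrary values of $\lambda_L$

If the dimension and $L$ are not fixed, the values of $\lambda_L$ at finitely many radii obey no relation at all.

**Theorem 4.3.** *Let $0<\delta_1<\dots<\delta_\ell$, and let $t_1,\dots,t_\ell$ be any positive numbers. For $n=\ell^2+\ell-1$ and $L=(I_\ell\ \ 0)$, there are data such that (1.1) has a solution with $\lambda_L=t_j$ at radius $\delta_j$, for every $j$.*

*Proof.* Put $d_0=0$, $d_j=\delta_j^2$ and $N_j=\operatorname{diag}(I_\ell,-d_j)$. The vectors

$$v_j=\bigl(\sqrt{d_1-d_0},\dots,\sqrt{d_j-d_{j-1}},0,\dots,0,1\bigr)^T,\qquad j=0,\dots,\ell,$$

form a basis of $\mathbb R^{\ell+1}$, and $v_i^TN_jv_k=d_{\min(i,k)}-d_j$.

*Step 1.* Symmetric matrices $G_1\prec\dots\prec G_\ell$ are constructed such that

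$$G_j+t_jN_j\succeq0,\qquad (G_j+t_jN_j)v_j=0. \tag{4.4}$$

Describe $G_j$ by its entries $v_i^TG_jv_k$. Row and column $j$ are fixed by the equation in (4.4), and their entries with index at least $j$ vanish. Let the block $i,k<j$ be $r_jI$, let the block $i,k>j$ be $-\eta_jI$, and let the remaining entries be zero.

The matrix $(d_{\min(i,k)}-d_j)_{i,k>j}$ is positive definite, being the Gram matrix of the independent vectors $v_i-v_j$. Choose $\eta_1>\dots>\eta_\ell>0$ so small that the block $i,k>j$ of $G_j+t_jN_j$ is positive definite for each $j$. For $j\geq2$, the block $i,k\ge j$ of $G_j-G_{j-1}$ is then positive definite as well. Choosing $r_1,r_2,\dots$ successively large enough gives (4.4) and $G_{j-1}\prec G_j$.

*Step 2.* Let $w_j=\varepsilon^{2(\ell-j)+2}$ and $a_k=\varepsilon^{2(\ell-k)+1}$. Consider the linear equations

$$M_1+w_jI-\sum_{k=1}^{\ell-1}\frac{a_k}{a_k+w_j}S_k=G_j,\qquad j=1,\dots,\ell, \tag{4.5}$$

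for symmetric matrices $M_1,S_1,\dots,S_{\ell-1}$. As $\varepsilon\to0$, they tend to $M_1-\sum_{k\ge j}S_k=G_j$. This system has the unique solution $M_1=G_\ell$, $S_k=G_{k+1}-G_k\succ0$. For small $\varepsilon$, system (4.5) therefore has a solution with all $S_k\succ0$.

*Step 3.* Split $x$ into $Lx$ and blocks $z_1,\dots,z_{\ell-1}\in\mathbb R^{\ell+1}$, and put $v=((Lx)^T,1)^T$. Define $M$ by the quadratic form

$$v^TM_1v+\sum_k\bigl(2v^T(a_kS_k)^{1/2}z_k+a_k\|z_k\|^2\bigr).$$

Take $\theta=-w_j$, $t=t_j$ and $\delta=\delta_j$, and minimize the left side of (2.2) over the blocks $z_k$. By (4.5), the result is $v^T(G_j+t_jN_j)v$. This is nonnegative, and it vanishes at $v=v_j$, where $\|Lx\|=\delta_j$. Lemma 2.1 and Remark 2.1 complete the proof. □

### 4.4 Computational remarks

When the algorithm of [13] has converged to a global solution, it supplies both $x$ and $\lambda$, so $\kappa$ costs nothing extra. For every larger radius $\delta'$, Theorem 3.1 gives

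$$\lambda'\le\frac{\kappa}{(1+\delta'^2/\|L\|^2)^2}.$$

This bounds the next multiplier in a sweep over $\delta$, which the previous $\lambda$ does not. An increase of $\kappa$ during a sweep proves that one of the computed vectors is not a global solution.

A method that returns one vector for each $\lambda_L$ can miss RTLS solutions. The matrix (4.2) recovers all those with $H\succ0$.

## 5 Examples

### 5.1 An exact example

Let $L=(-1\ \ 1)$ be the first-difference matrix, and let

$$A^TA=\begin{pmatrix}9&-4\\-4&28\end{pmatrix},\qquad A^Tb=\begin{pmatrix}-18\\50\end{pmatrix},\qquad b^Tb=128.$$

The matrix $M$ is positive definite, so such data exist. Table 5.1 lists two solutions. Their optimality and uniqueness follow from Lemma 2.1, with

$$H=\begin{pmatrix}3&-8\\-8&22\end{pmatrix}\succ0,\qquad H'=\begin{pmatrix}6&-9\\-9&25\end{pmatrix}\succ0 .$$

Table 5.1: Both multipliers increase, while $\kappa$ decreases.

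| $\delta$ | $x^T$ | $f(x)$ | $1+\lVert x\rVert^2$ | $\lambda$ | $\lambda_L$ | $\kappa$ |
|---|---|---|---|---|---|---|
| 1 | $(2,3)$ | 10 | 14 | $2/7$ | 4 | 56 |
| 2 | $(0,2)$ | 8 | 5 | 1 | 5 | 25 |

Identity (3.1) reads $3\cdot31=14\cdot2+5\cdot13$.

The first solution is stationary for (1.2) only when $\lambda=2/7$. It then has objective value $72/7$, against $64/7$ for the second solution. Hence it solves (1.2) for no $\lambda$. The correspondence between (1.1) and (1.2) stated in [13, §2.3] holds for stationary points, but not in general for minimizers.

### 5.2 Rank-deficient systems with small noise

The ambiguity of $\lambda_L$ is not confined to specially built data. It also occurs in the noise model of [13, §4.1],

$$A=A_0+\sigma E,\qquad b=b_0+\sigma e,$$

where $E$ and $e$ have independent standard normal entries.

**Theorem 5.1.** *Let $A_0x=b_0$ be consistent, and suppose that its minimum-norm solution does not minimize $\|Lx\|$ among its solutions. Then there are $\sigma_0,\pi_0>0$ such that, for all $0<\sigma<\sigma_0$, the following holds with probability at least $\pi_0$. Two different radii have the same value $\lambda_L>0$, and at least one of the two RTLS solutions solves (1.2) for no $\lambda$.*

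*Proof.* Let $\mathcal S$ be the solution set, $x_0$ its minimum-norm element, and $k=\dim\ker A_0$. Let $\Pi$ and $P$ be the orthogonal projectors on $\ker A_0$ and on $(\operatorname{range}A_0)^\perp$. Then $\operatorname{rank}P\ge k$.

By hypothesis, some $\xi\in\ker A_0$ has $x_0^TB\xi<0$. For small $\alpha>0$, the point $x_*=x_0+\alpha\xi$ satisfies $x_*^TB\xi<0<x_*^T\xi$. Put $R=\Pi+\rho\xi\xi^T$, with $\rho>0$ so large that

$$\nu(x_*)+2x_*^TBRx_*<0. \tag{5.1}$$

On $\mathcal S$, define

$$Q(z)=(z-x_*)^TR^+(z-x_*)-\|Lz\|^2+\|Lx_*\|^2,$$

where $R^+$ is the pseudoinverse. As in Remark 2.1, for a suitable $\gamma$ the function $Q+\gamma\nu$ is a sum of at most $k$ squares of affine functions on $\mathcal S$. Hence there is a pair $(E_*,e_*)$ with $\|P(E_*z-e_*)\|^2=Q(z)+\gamma\nu(z)$ on $\mathcal S$.

Take $t=\sigma^2$ and $\theta=\sigma^2\vartheta$. Write $x=z+\sigma u$ with $z\in\mathcal S$ and $u\in\operatorname{range}A_0^T$. The function $\sigma^{-2}(\|Ax-b\|^2-\theta\nu(x)+t\|Lx\|^2)$ becomes

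$$\Psi=\|A_0u+E(z+\sigma u)-e\|^2-\vartheta\nu(z+\sigma u)+\|L(z+\sigma u)\|^2.$$

This is a quadratic function of $(z,u)$ whose coefficients are continuous in $(\sigma,E,e,\vartheta)$, also at $\sigma=0$. When $\sigma>0$ and $\Psi$ is strictly convex, one has $\theta<\varphi$ and

$$\sigma^{-2}h(\theta)=\min\Psi-\|Lx(\theta)\|^2.$$

At $(\sigma,E,e)=(0,E_*,e_*)$, minimization over $u$ leaves

$$(z-x_*)^TR^+(z-x_*)+(\gamma-\vartheta)\nu(z)+\|Lx_*\|^2.$$

Thus $\Psi$ is strictly convex for $\vartheta$ near $\gamma$. Its minimizer satisfies $z(\gamma)=x_*$ and $\dot z(\gamma)=Rx_*$. The function $\min\Psi-\|Lz(\vartheta)\|^2$ vanishes at $\vartheta=\gamma$, and its derivative there is $-\nu(x_*)-2x_*^TBRx_*$, which is positive by (5.1).

By continuity, there are $\vartheta_1<\gamma<\vartheta_2$, a number $\sigma_0>0$ and a neighborhood $\mathcal U$ of $(E_*,e_*)$ with the following property. For $0<\sigma<\sigma_0$ and $(E,e)\in\mathcal U$,

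$$\sigma^2\vartheta_2<\varphi,\qquad h(\sigma^2\vartheta_1)<0<h(\sigma^2\vartheta_2),$$

and $Lx(\theta)\ne0$ between these two arguments. Let $\pi_0>0$ be the Gaussian measure of $\mathcal U$.

On this event, $h$ has a zero between the two arguments, which gives a solution $x$ at some radius $\delta$. Since $h\to+\infty$ as $\theta\to-\infty$, there is also a smaller zero. The corresponding vector $x'$ has $f(x')<f(x)$, so it is a solution at a radius $\delta'>\delta$. Both have $\lambda_L=\sigma^2$.

Since $H\succ0$, identity (3.1) gives $\nu>\nu'$, and hence $\lambda<\lambda'$. Suppose that both vectors solved problems of the form (1.2). Stationarity would force the weights to be $\lambda$ and $\lambda'$. Adding the two optimality inequalities would then give $(\lambda-\lambda')(\delta'^2-\delta^2)\ge0$, a contradiction. □

## 6 Conclusions

The role that the multiplier plays in regularized least squares passes, in RTLS, to $\kappa=\lambda(1+\|x\|^2)^2$. This quantity never increases with the radius. For almost all data it determines the radius, and it is the weight in an equivalent Tikhonov-type comparison.

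The customary parameter $\lambda_L$ is reliable when $A^TA$ and $L^TL$ commute. For every $L$ with $L^TL$ nonscalar, one of its values can correspond to $2n-1$ different radii.

The results are stated in exact arithmetic. The numerical behavior of (3.3) and (4.2), and the merits of parameter-choice rules expressed in $\kappa$, have not been studied here.

## References

1. S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27:269–291, 2017.
2. A. Beck and A. Ben-Tal. On the solution of the Tikhonov regularization of the total least squares problem. *SIAM J. Optim.*, 17:98–118, 2006.
3. A. Beck and M. Teboulle. A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid. *Math. Program.*, 118:13–35, 2009.
4. P. C. Fishburn. Nontransitive measurable utility. *J. Math. Psych.*, 26:31–67, 1982.
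5. W. Gander. Least squares with a quadratic constraint. *Numer. Math.*, 36:291–307, 1981.
6. W. Gander, G. H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra Appl.*, 114/115:815–839, 1989.
7. G. H. Golub, P. C. Hansen, and D. P. O'Leary. Tikhonov regularization and total least squares. *SIAM J. Matrix Anal. Appl.*, 21:185–194, 1999.
8. J. Lampe and H. Voss. A fast algorithm for solving regularized total least squares problems. *Electron. Trans. Numer. Anal.*, 31:12–24, 2008.
9. J. Lampe and H. Voss. Efficient determination of the hyperparameter in regularized total least squares problems. *Appl. Numer. Math.*, 62:1229–1241, 2012.
10. J. Lampe and H. Voss. Large-scale Tikhonov regularization of total least squares. *J. Comput. Appl. Math.*, 238:95–108, 2013.
11. I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49:371–418, 2007.
12. R. A. Renaut and H. Guo. Efficient algorithms for solution of regularized total least squares. *SIAM J. Matrix Anal. Appl.*, 26:457–476, 2005.
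13. D. M. Sima, S. Van Huffel, and G. H. Golub. Regularized total least squares based on quadratic eigenvalue problem solvers. *BIT*, 44:793–812, 2004.
14. J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28:246–267, 2003.
15. Y. Xia, L. Wang, and M. Yang. A fast algorithm for globally solving Tikhonov regularized total least squares problem. *J. Global Optim.*, 73:311–330, 2019.
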